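# Asymptotically Shortest Confidence Sets for the Emergence Date of a Bubble That Returns to Its Starting Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how short a confidence set for the emergence date of a bubble can be when the explosive root is $1+a/T^\alpha$ with $1/2<\alpha<1$ and the collapse takes the price back to its pre-bubble level. The shocks are i.i.d. and satisfy moment and smoothness conditions; the lower bounds over all procedures assume normality. The set recommended by Kurozumi and Skrobotov (2025) contains at least of order $T^\alpha$ dates, even with known nuisance parameters. The minimal order is $T^{\alpha-1/2}$ under an abrupt collapse with a normal restart error of known relative variance. It is $T^{\alpha+\beta-1}$ under a gradual collapse with root $1-b/T^\beta$ and $1-\alpha<\beta<\alpha$. In both cases we obtain the exact constant for the truncated expected length, construct a feasible set attaining it, and show that the likelihood ratio statistic for the date is asymptotically chi-square. The gain requires highly disconnected sets: no confidence interval improves on the order $T^{2\alpha-1}$.

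## 1 Introduction

Following Phillips, Wu and Yu (2011) and Phillips, Shi and Yu (2015), hereafter PWY and PSY, a bubble is commonly modeled as a mildly explosive episode within a random walk. Two descriptions of its end are in wide use. In PWY and PSY, the price falls in one period to its pre-bubble level, up to an $O_p(1)$ error. In Harvey, Leybourne and Sollis (2017) and Phillips and Shi (2018), it declines through a stationary regime.

The accuracy of least squares dating depends on the explosive root $1+a/T^\alpha$. Pang et al. (2018) showed that the emergence date is estimated exactly when $\alpha<1/2$ and with an error of order $T^{2\alpha-1}$ when $\alpha>1/2$; see also Kurozumi and Skrobotov (2023). Under an abrupt collapse, Kejriwal, Nguyen and Perron (2025) obtained consistent estimators by omitting the residual at the collapse date. Kurozumi and Skrobotov (2025), hereafter KS, constructed confidence sets by test inversion. They measure length by the number of dates in a possibly disconnected set. They close by observing that other models of the collapse would call for other sets for the collapse and recovery dates.

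In this article, we show that the model of the collapse also determines how far the set for the *emergence* date can be improved. The KS tests for this date use the path up to the peak. If the price returns to where it started, however, the later observations measure the starting level. Only dates at which the path was near that level remain plausible, and a random walk spends little time near any given level.

For $1/2<\alpha<1$, we obtain the following results. The constructions allow i.i.d. shocks satisfying Assumption 1, and optimality refers to normal shocks.

1. The KS set has length at least of order $T^\alpha$. Under an abrupt collapse with a normal restart error of known relative variance, the optimal order is $T^{\alpha-1/2}$. Under a gradual return with $1-\alpha<\beta<\alpha$, it is $T^{\alpha+\beta-1}$. We find the exact constant and attain it in truncated mean.
2. In these two cases, the best interval has length of order $T^{2\alpha-1}$. We also find the optimal order for unions of $m$ intervals, whenever $m$ is of smaller order than the optimal length.
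3. Under a gradual return with $\alpha+\beta<1$, the emergence date is estimated exactly with probability tending to one.
4. If the restart error is only known to be $O_p(1)$, as in PWY and PSY, the order $T^{\alpha-1/2}$ is attainable up to an arbitrarily slowly diverging factor. That factor cannot be removed.

Several of our tools are classical. Likelihood ratio (LR) sets for break dates were studied by Siegmund (1988) and Eo and Morley (2015). Sets based on averaged likelihoods appear in Siegmund (1988) and Elliott and Müller (2007). Our lower bounds start from the identity of Pratt (1961), and our local time approximation uses the Fourier argument of Jeganathan (2004) and Wang and Phillips (2009). For a change in distribution, Hore and Ramdas (2026) bound the cardinality of distribution-free confidence sets by the inverse divergence between the regimes and attain that order with intervals. The corresponding order here is $T^{2\alpha-1}$. To our knowledge, the faster rates below, and the separation between sets and intervals, are new.

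Section 2 gives the model, Section 3 constructs the confidence sets, Section 4 establishes the lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Model and Assumptions

Let $y_0$ be a constant and let

$$
y_t=\begin{cases}y_{t-1}+\varepsilon_t,&1\le t\le T_e,\\ \phi_ay_{t-1}+\varepsilon_t,&T_e<t\le T_c,\\ y_{t-1}+\varepsilon_t,&T_r<t\le T,\end{cases}\tag{1}
$$

where $\phi_a=1+\rho_a$, $\rho_a=a/T^\alpha$, $a>0$ and $1/2<\alpha<1$. The dates are arbitrary sequences with $T_e/T\to\lambda_e$ and $T_c/T\to\lambda_c$, where $0<\lambda_e<\lambda_c<1$.

**Assumption 1.** *The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$, a finite fourth moment and an integrable characteristic function.*

We consider three specifications of the collapse regime $T_c<t\le T_r$.

- **Model A.** $T_r=T_c+1$ and $y_{T_c+1}=y_{T_e}+\eta$, where $\eta\sim N(0,\sigma^2s^2)$ is independent of $\{\varepsilon_t\}$ and $s>0$ is a known constant.
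- **Model A′.** The same, except that all we assume about $\eta$ is $\eta=O_p(1)$.
- **Model B.** $y_t-y_{T_e}=\phi_b(y_{t-1}-y_{T_e})+\varepsilon_t$, where $\phi_b=1-\rho_b$, $\rho_b=b/T^\beta$, $b>0$, $0<\beta<\alpha$ and $T_r/T\to\lambda_r\in(\lambda_c,1)$.

Model A′ is the collapse mechanism of PWY and PSY. Model A is a special case; with normal shocks and $s=1$, the random walk simply restarts from $y_{T_e}$. Model B is the collapse regime of KS, centered at the pre-bubble level instead of zero.

In each model we write

$$R=y_{T_e}+\sigma s_T\zeta_T$$

for the measurement of the starting level. In Model A, $R=y_{T_c+1}$ and $s_T=s$. In Model B,

$$
R=\frac{\sum_{t=T_c+1}^{T_r}(y_t-\phi_by_{t-1})}{\rho_b(T_r-T_c)},\qquad s_T=\frac1{\rho_b\sqrt{T_r-T_c}},\qquad \zeta_T=\frac{\sum_{t=T_c+1}^{T_r}\varepsilon_t}{\sigma\sqrt{T_r-T_c}}.
$$

In Model A′, the user chooses $s_T\to\infty$ with $s_T=o(T^{\alpha-1/2})$. We then put $R=y_{T_e}$ and $\zeta_T=0$, and regard $y_{T_c+1}$ as an estimator of $R$.

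Thus $\zeta_T$ is always independent of $\{\varepsilon_t\}_{t\le T_c}$ and $\zeta_T\Rightarrow\zeta$, where $\zeta\sim N(0,1)$ in Models A and B and $\zeta=0$ in Model A′. Two scales govern the results:

$$
\ell_T=\frac1{\rho_a^2\lambda_eT}\asymp T^{2\alpha-1},\qquad r_T=s_T\sqrt{\ell_T}=o(\ell_T).
$$

We have $r_T\asymp T^{\alpha-1/2}$ in Model A and $r_T\asymp T^{\alpha+\beta-1}$ in Model B.

The confidence level $1-\delta\in(0,1)$ is fixed. The length $|\mathcal C|$ of a set is its number of elements, and $\chi^2_{\kappa,p}$ is the $p$ quantile of $\chi^2_\kappa$. We write $|\mathcal C|\gtrsim d_T$ if, for every $\epsilon>0$, there is $c>0$ such that

$$\liminf_{T\to\infty}P(|\mathcal C|\ge cd_T)\ge1-\delta-\epsilon.$$

The term $\delta$ appears because a valid set may be empty with probability $\delta$.

## 3 Construction of the Confidence Sets

### 3.1 Confidence Set Based on the Sample up to the Peak

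The $\mathrm{LE}^e$ test recommended by KS rejects $T_e=T_1$ in either of two events. The first is

$$
\frac{\min_{T_2}\big(y_{T_2}^2-\rho_a\sum_{t=T_1+1}^{T_2}y_{t-1}^2\big)}{T\phi_a^{2(T_2^*-T_1)}\sigma^2/2}<\frac{T_1}T\chi^2_{1,\delta/2},\tag{2}
$$

where $T_1+\lfloor\epsilon_0T_c\rfloor\le T_2\le T_c$, $T_2^*$ is the minimizer, and $\epsilon_0>0$ is a trimming parameter. The second is rejection by a test of asymptotic size $\delta/2$ computed from $y_0,\dots,y_{T_1}$. Let $\mathcal C_{LE}$ be the set of accepted dates, with $T_c$, $\phi_a$ and $\sigma$ at their true values, as in the proofs of KS.

**Proposition 1.** *Suppose that Assumption 1 holds and $\epsilon_0<\lambda_e/\lambda_c<1-\epsilon_0$. Then $|\mathcal C_{LE}|\gtrsim T^\alpha$, whatever the collapse regime.*

### 3.2 Confidence Sets Based on the LR and EM-Type Tests

With normal shocks in Model A or B, the full-sample likelihood of $T_e=k$ is proportional to $\exp\{-Q(k)/(2\sigma^2)\}$, where

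$$
Q(k)=\sum_{t=1}^k(\Delta y_t)^2+\sum_{t=k+1}^{T_c}(y_t-\phi_ay_{t-1})^2+\frac{(R-y_k)^2}{s_T^2}.\tag{3}
$$

In Model B this follows by completing the square in $\sum_{t=T_c+1}^{T_r}(y_t-\phi_by_{t-1}-\rho_by_k)^2$. The last term of (3) is the only departure from the usual least squares criterion.

Let $\hat Q(k)$, $1\le k<\hat T_c$, be (3) evaluated at estimators satisfying the next condition.

**Assumption 2.** *$P(\hat T_c=T_c)\to1$; the ratios $\hat\rho_a/\rho_a$, $\hat\sigma/\sigma$ and $\hat s/s_T$ tend to one in probability; and $\hat R-R=o_p(s_T)$.*

The following simple choices show that no knowledge of $a,b,\alpha,\beta,\sigma$ or the other dates is required. With $k_T=\lfloor T/\log T\rfloor$, put

$$
\hat T_c=\arg\max_t|y_t|,\qquad \hat\rho_a=\frac{\Delta y_{\hat T_c}}{y_{\hat T_c-1}},\qquad \hat\sigma^2=\frac1{k_T}\sum_{t=1}^{k_T}(\Delta y_t)^2 .
$$

In Models A and A′, take $\hat R=y_{\hat T_c+1}$ and $\hat s=s_T$. In Model B, take $\hat\rho_b=-\Delta y_{\hat T_c+1}/y_{\hat T_c}$ and

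$$
t_1=\hat T_c+k_T,\qquad t_2=\min\{t>t_1:|y_t-y_{t_1}|>\hat\sigma\sqrt T/\log T\}-k_T,
$$

$$
\hat R=\frac1{t_2-t_1}\sum_{t=t_1+1}^{t_2}y_t,\qquad \hat s=\frac1{\hat\rho_b\sqrt{t_2-t_1}}.
$$

Undefined expressions may be assigned arbitrary values.

**Proposition 2.** *Under Assumption 1, these estimators satisfy Assumption 2.*

Let $\hat T_e$ minimize $\hat Q$ and let $\hat r=\hat s/(\hat\rho_a\hat T_e^{1/2})$. The LR statistic and the Elliott–Müller (EM) type statistic for $H_0:T_e=k$ are

$$
\mathrm{LR}(k)=\frac{\hat Q(k)-\hat Q(\hat T_e)}{\hat\sigma^2},\qquad \mathrm{EM}(k)=\frac1{\hat r}\sum_{j=1}^{\hat T_c-1}\exp\Big\{\frac{\hat Q(k)-\hat Q(j)}{2\hat\sigma^2}\Big\}.
$$

Inverting the two tests gives

$$
\mathcal C_{LR}=\{k:\mathrm{LR}(k)\le\chi^2_{\kappa,1-\delta}\},\qquad \mathcal C_{EM}=\{k:\mathrm{EM}(k)\le q\}.
$$

Here $\kappa=2$ in Models A and B, $\kappa=1$ in Model A′, and $q$ is defined below.

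### 3.3 Limiting Distributions of the Tests

Let $X(u)=W(u)+u_+$, where $W$ is a two-sided standard Brownian motion and $u_+=\max(u,0)$. Let $L(du)$ be the local time of $X$ at zero, normalized as an occupation density, and let $\gamma$ be the last zero of $X$. With $N\sim N(0,1)$ and with $X,N,\zeta$ independent, define

$$
I=\int_{\mathbb R}e^{u/2}L(du),\qquad V=\frac{\sqrt{2\pi}\,e^{\zeta^2/2}I}{|N|}.
$$

The law of $V$ is continuous and free of nuisance parameters. We take $q$ to be its $1-\delta$ quantile.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold in Model A, in Model A′, or in Model B with $\alpha+\beta>1$. Then*

$$
\mathrm{LR}(T_e)\Rightarrow\gamma+\zeta^2\sim\chi^2_\kappa,\qquad \mathrm{EM}(T_e)\Rightarrow V,
$$

*so both sets have limiting coverage $1-\delta$. Moreover,*

$$
\frac{|\mathcal C_{LR}|}{r_T}\Rightarrow\frac2{|N|}\int_{\mathbb R}\big(\chi^2_{\kappa,1-\delta}-\gamma+u\big)_+^{1/2}L(du),
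$$

*which is almost surely positive and finite.*

A chi-square limit is unusual for a break date. Among nearby dates at which the price equals $R$, the log likelihood is asymptotically linear and increasing in the date. It is therefore maximized at the last such date, whose scaled distance from $T_e$ is $\chi^2_1$. The error in $R$ supplies the second degree of freedom.

When $r_T\to0$, no competing date comes close enough to $R$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold in Model B with $\alpha+\beta<1$. Then, with probability tending to one, $\hat T_e=T_e$ and $\mathcal C_{LR}=\{T_e\}$.*

## 4 Lower Bounds for the Length of the Confidence Sets

In this section the shocks are normal unless stated otherwise. All parameters except $T_e$ are held fixed, and a competing confidence set may use their true values. Let

$$\mathcal T=\{k:|k-\lambda_eT|\le w_T\},\qquad w_T/\ell_T\to\infty,\quad w_T/T\to0.$$

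We write $\bar P$ and $\bar E$ for probability and expectation when $T_e$ is uniform on $\mathcal T$, and $\gtrsim$ now refers to $\bar P$. A sequence of sets is *valid* if $\liminf\bar P(T_e\in\mathcal C)\ge1-\delta$. This is weaker than uniform asymptotic coverage over $\mathcal T$.

### 4.1 The Minimal Expected Length

Define $K(\delta)=E[V\mathbf 1\{V\le q\}]\in(0,\infty)$.

**Theorem 3.** *Consider Model A, or Model B with $\alpha+\beta>1$, and fix any finite $M\ge q$.*

*(i) Every valid $\mathcal C$ satisfies*
$$\liminf_{T\to\infty}\bar E\min(|\mathcal C|/r_T,M)\ge K(\delta).$$

*(ii) Under Assumptions 1 and 2, with or without normal shocks, and for every sequence with $T_e/T\to\lambda_e$,*
$$E\min(|\mathcal C_{EM}|/r_T,M)\to K(\delta).$$

The minimal expected lengths in Models A and B are thus, respectively,

$$
\frac{K(\delta)\,s}{a\sqrt{\lambda_e}}\,T^{\alpha-1/2}\qquad\text{and}\qquad\frac{K(\delta)}{ab\sqrt{\lambda_e(\lambda_r-\lambda_c)}}\,T^{\alpha+\beta-1},
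$$

to first order and in the truncated sense. By Proposition 1, the KS set is longer by factors at least of order $T^{1/2}$ and $T^{1-\beta}$.

**Remark 1.** Truncation strengthens part (i). In part (ii) it serves only to avoid moment conditions on $\hat r$. Indeed, $\sum_k1/\mathrm{EM}(k)=\hat r$ implies $|\mathcal C_{EM}|\le q\hat r$, so a truncation at $M>q$ is inactive with probability tending to one.

### 4.2 Confidence Sets with a Limited Number of Intervals

Let $\mathcal C_{LR}^{(m)}$ be obtained from $\mathcal C_{LR}$ by filling all but its $m-1$ widest gaps. It is the shortest union of at most $m$ intervals containing $\mathcal C_{LR}$, and it inherits the validity of $\mathcal C_{LR}$.

**Theorem 4.** *Consider Model A, or Model B with $\alpha+\beta>1$. Let $m=m_T$ be positive integers with $m=o(r_T)$.*

*(i) If $\mathcal C$ is valid and depends only on $y_0,\dots,y_{T_c}$, then $|\mathcal C|\gtrsim\ell_T$.*

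*(ii) If $\mathcal C$ is valid and is a union of at most $m$ intervals, then $|\mathcal C|\gtrsim\ell_T/m+r_T$.*

*(iii) Under Assumptions 1 and 2, with or without normal shocks, $|\mathcal C^{(m)}_{LR}|=O_p(\ell_T/m+r_T)$.*

Part (i) is the usual change-point bound and is included as a benchmark. With $m=1$, part (ii) shows that the observations after the peak do not improve the rate of any confidence interval. In Model A, length $O_p(T^{\alpha-1/2})$ cannot be attained with $o(T^{\alpha-1/2})$ intervals. A rate-optimal set therefore needs about as many pieces as it has dates.

Part (ii) also rules out an estimator with error $o_p(\ell_T)$ under $\bar P$, because a short interval around it would be valid. Together with Theorem 2, this gives an abrupt transition in Model B. The best estimation error is zero with probability tending to one when $\alpha+\beta<1$, but it is of order $T^{2\alpha-1}$ as soon as $\alpha+\beta>1$.

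### 4.3 Unknown Size of the Restart Error

In Model A′, Theorem 1 gives length $O_p(s_TT^{\alpha-1/2})$, however slowly $s_T$ diverges. One might hope to remove this factor by learning the size of $\eta$ from the data. Write $\bar P_s$ for $\bar P$ in Model A with parameter $s$.

**Theorem 5.** *For fixed $s,s'>0$, the total variation distance between the laws of $(y_1,\dots,y_T)$ under $\bar P_s$ and $\bar P_{s'}$ tends to zero. If one sequence of sets $\mathcal C$ is valid for every $s'>0$, then for all fixed $s,M>0$,*

$$\liminf_{T\to\infty}\bar P_s\big(|\mathcal C|>MT^{\alpha-1/2}\big)\ge1-\delta .$$

The diverging factor is therefore necessary under the PWY and PSY assumption, even when the actual restart error is small.

## 5 Concluding Remarks

When a bubble returns to its starting level, the collapse carries enough information to change the rate at which its emergence can be located. Under Model A, and Model B with $\alpha+\beta>1$, we have found the minimal length and shown that only disconnected sets attain it.

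The return to the starting level is a substantive restriction. Our sets are not designed for the collapse toward zero in the original KS model, and Theorem 5 shows that the precision of an abrupt return cannot be learned from a single episode. Assumption 1 is also stronger than the martingale difference condition of KS. We have not treated the boundary $\alpha+\beta=1$, the case $\beta\ge\alpha$, or finite-sample performance.

## References

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Elliott, G. and Müller, U. K. (2007). Confidence sets for the date of a single break in linear time series regressions. *Journal of Econometrics* 141, 1196–1218.

Eo, Y. and Morley, J. (2015). Likelihood-ratio-based confidence sets for the timing of structural breaks. *Quantitative Economics* 6, 463–497.

Harvey, D. I., Leybourne, S. J. and Sollis, R. (2017). Improving the accuracy of asset price bubble start and end date estimators. *Journal of Empirical Finance* 40, 121–138.

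Hore, R. and Ramdas, A. (2026). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.

Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. *Annals of Probability* 32, 1771–1795.

Kejriwal, M., Nguyen, L. and Perron, P. (2025). An improved procedure for retrospectively dating the emergence and collapse of bubbles. *Journal of Time Series Analysis* 46, 867–883.

Kurozumi, E. and Skrobotov, A. (2023). On the asymptotic behavior of bubble date estimators. *Journal of Time Series Analysis* 44, 359–373.

Kurozumi, E. and Skrobotov, A. (2025). Confidence sets for the emergence, collapse, and recovery dates of a bubble. arXiv:2511.16172.

Pang, T., Chong, T. T.-L., Zhang, D. and Liang, Y. (2018). Structural change in nonstationary AR(1) models. *Econometric Theory* 34, 985–1017.

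Phillips, P. C. B. and Shi, S. (2018). Financial bubble implosion and reverse regression. *Econometric Theory* 34, 705–753.

Phillips, P. C. B., Shi, S. and Yu, J. (2015). Testing for multiple bubbles: Limit theory of real-time detectors. *International Economic Review* 56, 1079–1134.

Phillips, P. C. B., Wu, Y. and Yu, J. (2011). Explosive behavior in the 1990s NASDAQ: When did exuberance escalate asset values? *International Economic Review* 52, 201–226.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Siegmund, D. (1988). Confidence sets in change-point problems. *International Statistical Review* 56, 31–48.

Wang, Q. and Phillips, P. C. B. (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. *Econometric Theory* 25, 710–738.

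## Appendix

We rescale so that $\sigma=1$ and write $\rho,\phi,\ell,s,r$ for $\rho_a,\phi_a,\ell_T,s_T,r_T$. Positive constants $c,C$ may change from line to line. A statement holds *with high probability* (w.h.p.) if, for each $\epsilon>0$, its constants can be chosen so that its probability is at least $1-\epsilon$ for all large $T$.

Unless stated otherwise, $h$ ranges over integers with $1\le T_e+h<T_c$. Put

$$
x_h=y_{T_e+h}-y_{T_e},\qquad z_h=\frac{x_h}s-\zeta_T,\qquad N_T=\frac{y_{T_e}}{\sqrt{\lambda_eT}},\qquad Y_T(v)=\frac{x_{\lfloor\ell v\rfloor}}{\sqrt\ell},
$$

and $\mathcal B_H=\{h:|h|\le H\ell,\ |z_h|\le H\}$. Note that $\ell\to\infty$, $\ell/T\to0$, $\rho\ell\to0$, $s/\sqrt\ell\to0$ and $\rho y_{T_e}=N_T/\sqrt\ell$.

By Kolmogorov's inequality, $\max_{h\ge1}|\sum_{j=1}^h\phi^{-j}\varepsilon_{T_e+j}|=O_p(\rho^{-1/2})=o_p(\sqrt T)$. Since $N_T\Rightarrow N$,

$$
y_{T_e+h}=\phi^hy_{T_e}(1+o_p(1))\quad\text{uniformly in }0\le h\le T_c-T_e.\tag{A.1}
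$$

Together with Kolmogorov's inequality before $T_e$, this gives $y_t=y_{T_e}(1+o_p(1))$ uniformly over $|t-T_e|\le H\ell$. The shocks in this window contribute $o_p(1)$ to $N_T$. Donsker's theorem therefore yields, locally uniformly in $v$,

$$
(N_T,\zeta_T,Y_T)\Rightarrow(N,\zeta,Y),\qquad Y(v)=W_0(v)+Nv_+,\tag{A.2}
$$

where $W_0$ is a two-sided Brownian motion and $W_0,N,\zeta$ are independent.

We realize $X$ as $X(u)=NY(u/N^2)$, which is independent of $(N,\zeta)$. The local time $L^Y$ of $Y$ at zero satisfies

$$
\int f(N^2v)L^Y(dv)=|N|^{-1}\int f(u)L(du).\tag{A.3}
$$

Brownian local time is jointly continuous, satisfies the occupation formula, and at level zero has the zero set as its support (Revuz and Yor, 1999, Chapter VI). By Girsanov's theorem, the same holds for $X$ and $Y$.

By time inversion, $1/\gamma$ is the time at which a Brownian motion first hits $-1$. Hence $\gamma\sim\chi_1^2$. Also $0<I<\infty$, because $\gamma<\infty$ and $E\int_{-\infty}^0e^{u/2}L(du)=1$.

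Next define

$$
\hat\Lambda(h)=\frac{\hat Q(T_e)-\hat Q(T_e+h)}{2\hat\sigma^2}=\hat D(h)-\frac{\hat z_h^2-\hat z_0^2}2,\qquad \hat z_h=\frac{y_{T_e+h}-\hat R}{\hat\sigma\hat s},
$$

$$
\hat\sigma^2\hat D(h)=\sum_{t=T_e+1}^{T_e+h}\Big(-\hat\rho\,y_{t-1}\Delta y_t+\frac{\hat\rho^2}2y_{t-1}^2\Big).
$$

For $h<0$, the sum means $-\sum_{t=T_e+h+1}^{T_e}$. We write $\Lambda$ and $D$ for the versions at the true values.

**Lemma A.1.** *Under Assumptions 1 and 2, the following hold, also for $D$ and $\Lambda$.*

*(i) For fixed $H$, $\max_{|h|\le H\ell}|\hat D(h)|=O_p(1)$. Uniformly on $\mathcal B_H$,*
$$\hat D(h)=\frac{N_T^2h}{2\ell}+o_p(1),\qquad 2\hat\Lambda(h)=\frac{N_T^2h}\ell-z_h^2+\zeta_T^2+o_p(1).$$

*(ii) W.h.p., simultaneously for all $h$,*
$$\hat D(h)\le C-c|h|/\ell,\qquad \hat\Lambda(h)\le C-c|h|/\ell-z_h^2/4.$$

**Proof.** (i) With signed sums,

$$\sum y_{t-1}\Delta y_t=y_{T_e}x_h+\tfrac12x_h^2-\tfrac12\sum(\Delta y_t)^2.$$

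The last two terms are $O_p(\ell)$ uniformly over $|h|\le H\ell$. As $\rho\ell\to0$, we have on this range

$$\hat D(h)=-N_Tx_h/\sqrt\ell+N_T^2h/(2\ell)+o_p(1).$$

On $\mathcal B_H$, $x_h/\sqrt\ell=O_p(s/\sqrt\ell)=o_p(1)$. Finally, Assumption 2 gives

$$\hat z_h=(1+o_p(1))(z_h+o_p(1)),\tag{A.4}$$

with remainders that do not depend on $h$. This proves (i).

(ii) Let $J_h=\rho^2\sum y_{t-1}^2$ and $\xi_h=\rho\sum y_{t-1}\varepsilon_t$, with ordinary sums over $\min(T_e,T_e+h)<t\le\max(T_e,T_e+h)$. With $\theta=\hat\rho/\rho$,

$$
\hat\sigma^2\hat D(h)=\begin{cases}-\theta\xi_h-(\theta-\theta^2/2)J_h,&h>0,\\ \theta\xi_h-\theta^2J_h/2,&h<0.\end{cases}
$$

Put $a_h=\ell^{-1}\sum_{j=0}^{h-1}\phi^{2j}$ for $h>0$ and $a_h=|h|/\ell$ for $h\le0$. Then $a_h\ge|h|/\ell$.

W.h.p., $J_h\ge ca_h$ for all $h$. For $h>0$ this follows from (A.1). For $h<0$, Donsker's theorem shows that w.h.p. $y_t^2\ge c_1T$ on $[T_e-\lceil c_1T\rceil,T_e]$ for some small $c_1$. Hence $J_h\ge\rho^2c_1T\min(|h|,c_1T)\ge c_1^2a_h$.

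We have $Ey_t^2\le CT\phi^{2(t-T_e)_+}$ for $t\le T_c$. Doob's inequality gives $E\max_{a_h\le x}\xi_h^2\le Cx$. For negative $h$ we apply it after writing $\xi_h$ as the difference of two values of a martingale started at the left end of the range. Splitting according to $2^iH<a_h\le2^{i+1}H$,

$$
P\big(|\xi_h|>ca_h/4\text{ for some }h\text{ with }a_h>H\big)\le\sum_{i\ge0}\frac{C2^{i+1}H}{(c2^iH/4)^2}\le\frac{C'}{c^2H}.
$$

So w.h.p. $\hat D(h)\le-J_h/5\le-c|h|/(5\ell)$ for all $|h|>H\ell$. With (i), this proves the first bound. The second follows from (A.4). ∎

**Lemma A.2.** *Suppose that Assumption 1 holds.*

*(i) For $h\ne0$, $sz_h$ has a density bounded by $C/\sqrt{|h|}$.*

*(ii) If $r\to\infty$, then, jointly with (A.2) and in the vague topology on $\mathbb R^2$,*
$$\nu_T:=\frac1r\sum_h\delta_{(h/\ell,\,z_h)}\Rightarrow\nu:=L^Y(dv)\,dz,$$
*where $\delta_{(v,z)}$ denotes a point mass.*

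**Proof.** Moving $j$ steps away from zero, starting at $h$, we can write $sz_{h\pm j}=Z+U_j$. Here $U_j$ is independent of $(Z,z_h)$. It is distributed as $\sum_{i=0}^{j-1}\phi^i\varepsilon_{i+1}$ on the right and as $-\sum_{i=1}^j\varepsilon_i$ on the left.

Let $\psi$ be the characteristic function of $\varepsilon_t$. All coefficients in $U_j$ have modulus at least one. For nondecreasing $\omega\ge0$, Hölder's inequality and a change of variables therefore give

$$
\int\omega(|\vartheta|)\,|Ee^{\mathrm i\vartheta U_j}|\,d\vartheta\le\int\omega(|\vartheta|)\,|\psi(\vartheta)|^jd\vartheta.\tag{A.5}
$$

Assumption 1 implies $|\psi(\vartheta)|\le e^{-c\min(\vartheta^2,1)}$, so $|\psi(\vartheta)|^j\le e^{-cj\vartheta^2}+e^{-c(j-1)}|\psi(\vartheta)|$. Taking $\omega=1$ and using Fourier inversion proves (i).

For (ii), let $w,f$ be continuous with compact support, with $w$ vanishing outside $[-H,H]$. Let $g_\tau$ be the $N(0,\tau^2)$ density and put

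$$
F(x)=\frac{\sqrt\ell}sf(x/s)-g_\tau(x/\sqrt\ell)\int f,\qquad d=s+\tau\sqrt\ell .
$$

Then $\|F\|_1\le C\sqrt\ell$ and $\|F\|_\infty\le C(\sqrt\ell/s+1/\tau)$. Since $\int F=0$, the Fourier transform of $F$ is bounded in modulus by $C\sqrt\ell\min(1,d|\vartheta|)$.

Part (i), and (A.5) with $\omega(x)=\min(1,\sqrt{dx})$, give

$$
E|F(sz_h)|\le C\sqrt{\ell/|h|},\qquad \sup_x|EF(x+U_j)|\le C\sqrt\ell\,\big(d^{1/2}j^{-3/4}+e^{-cj}\big).
$$

Expanding the square and integrating out $U_j$ in each cross product, we obtain

$$
\begin{aligned}
E\Big[\frac1\ell\sum_{h>0}w(h/\ell)F(sz_h)\Big]^2
&\le\frac C{\ell^2}\sum_{1\le h\le H\ell}\sqrt{\frac\ell h}\Big\{\|F\|_\infty+\sqrt\ell\sum_{1\le j\le H\ell}\big(d^{1/2}j^{-3/4}+e^{-cj}\big)\Big\}\\
&\le C\Big\{\frac1r+\frac1{\tau\ell}+\Big(\frac s{\sqrt\ell}+\tau\Big)^{1/2}+\frac1{\sqrt\ell}\Big\}.
\end{aligned}
$$

The limit superior is at most $C\sqrt\tau$. The same bound holds for $h<0$, and the term $h=0$ is negligible.

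Thus, as $T\to\infty$ and then $\tau\to0$, $\int w(v)f(z)\,d\nu_T$ is approximated in $L^2$ by

$$\Big(\int f\Big)\,\frac1\ell\sum_hw(h/\ell)\,g_\tau(sz_h/\sqrt\ell).$$

By (A.2) and $s\zeta_T/\sqrt\ell\to_p0$, this converges jointly to $(\int f)\int w(v)g_\tau(Y(v))\,dv$. That limit tends almost surely to $(\int f)\int w\,dL^Y$ as $\tau\to0$. Theorem 3.2 of Billingsley (1999) gives joint convergence for any finite collection of products $w(v)f(z)$, and these products determine vague convergence. ∎

**Proof of Proposition 1.** Let $T_1=T_e-h$ with $0\le h\le c/\rho$. By (A.1), uniformly in $h$ and in the admissible $T_2$,

$$y_{T_2}^2-\rho\sum_{t=T_1+1}^{T_2}y_{t-1}^2=\phi^{2(T_2-T_e)}y_{T_e}^2\big(\tfrac12+o_p(1)\big).$$

The left side of (2) is therefore $\phi^{-2h}\lambda_eN_T^2(1+o_p(1))$, and $\phi^{-2h}\ge e^{-2c}$. For small $c$, the event (2) has probability at most $\delta/2+\epsilon+o(1)$.

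The second test uses only observations up to $T_1\le T_e$. It has its null distribution and rejects with probability $\delta/2+o(1)$.

Hence the accepted fraction of these dates has mean at least $1-\delta-\epsilon-o(1)$. This fraction is at least $\epsilon$ with probability at least $1-\delta-2\epsilon-o(1)$, and on that event $|\mathcal C_{LE}|\ge\epsilon c/\rho$. ∎

**Proof of Proposition 2.** In Model B, for $T_c<t\le T_r$,

$$y_t-y_{T_e}=\phi_b^{t-T_c}(y_{T_c}-y_{T_e})+u_t,\qquad u_t=\sum_{j=T_c+1}^t\phi_b^{t-j}\varepsilon_j.\tag{A.6}$$

Divide this regime into $O(T\rho_b)$ blocks of length $\lceil1/\rho_b\rceil$. By summation by parts, $|u_t|$ is at most its value at the start of the block plus twice the largest absolute partial sum of the shocks in the block. Both have fourth moments $O(\rho_b^{-2})$. Hence

$$\max_t|u_t|=O_p\big((T/\rho_b)^{1/4}\big)=o_p(\sqrt T/\log T).$$

By (A.1), $|y_t|$ exceeds every fixed power of $T$ throughout the second half of the explosive regime, with probability tending to one. It is then strictly increasing there, and all earlier values are $o_p(|y_{T_c}|)$. After $T_c$, uniformly, $|y_t|=O_p(\sqrt T)$ in Models A and A′, and $|y_t|\le\phi_b|y_{T_c}|+O_p(\sqrt T)$ in Model B. So $P(\hat T_c=T_c)\to1$.

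On this event, the errors of $\hat\rho_a$ and $\hat\rho_b$ are $O_p(\sqrt T/|y_{T_c}|)$, which is smaller than every power of $T$. The law of large numbers gives $\hat\sigma\to_p1$. In Model A we have $\hat R=R$, and in Model A′ we have $\hat R-R=\eta=o_p(s)$.

It remains to treat $\hat R$ and $\hat s$ in Model B. For $t\ge t_1$, the first term in (A.6) is

$$O_p\big(\sqrt T\exp\{aT^{1-\alpha}-bk_TT^{-\beta}\}\big),$$

which is smaller than every power of $T$ because $\beta<\alpha$. So, with probability tending to one, the threshold defining $t_2$ is not crossed by time $T_r$. It is crossed by time $T_r+k_T$, by the central limit theorem and $\sqrt T/\log T=o(\sqrt{k_T})$. Thus $P(T_r-k_T\le t_2\le T_r)\to1$, and $\hat s/s\to_p1$.

Summing $\rho_bu_t=\varepsilon_t-\phi_b\Delta u_t$ and applying Kolmogorov's inequality at the two ends,

$$\rho_b\sum_{t=t_1+1}^{t_2}u_t=\sum_{t=T_c+1}^{T_r}\varepsilon_t+o_p(\sqrt T).$$

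Therefore $\hat R-y_{T_e}=s(\zeta_T+o_p(1))$. ∎

**Proof of Theorem 1.** Here $r\to\infty$. All convergences below hold jointly.

*The LR statistic.* We have $\mathrm{LR}(T_e)=2\max_h\hat\Lambda(h)$ and $\hat\Lambda(0)=0$. By Lemma A.1(ii), the maximizer lies in $\mathcal B_H$ w.h.p. In particular, $\hat T_e-T_e=O_p(\ell)$ and $\hat r/r\to_p1$.

Let $v_H$ be the last zero of $Y$ in $[-H,H]$, which is almost surely an interior point. We claim that

$$\max_{h\in\mathcal B_H}\big(N_T^2h/\ell-z_h^2\big)\Rightarrow N^2v_H.$$

To see this, use a Skorokhod representation of the convergence in Lemma A.2(ii). Every limit point of $h/\ell$ with $h\in\mathcal B_H$ is a zero of $Y$, which gives the upper bound. Every neighborhood of $(v_H,0)$ has positive $\nu$-measure and so eventually contains a point $(h/\ell,z_h)$. This gives the lower bound.

For large $H$, $N^2v_H=\gamma$. Lemma A.1(i), followed by $H\to\infty$, yields $\mathrm{LR}(T_e)\Rightarrow\gamma+\zeta^2$.

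*The EM statistic.* We have $\mathrm{EM}(T_e)=\hat r^{-1}\sum_he^{\hat\Lambda(h)}$. By Lemma A.1(i),

$$
\frac1r\sum_{h\in\mathcal B_H}e^{\hat\Lambda(h)}=\int_{[-H,H]^2}e^{(N_T^2v-z^2+\zeta_T^2)/2}d\nu_T+o_p(1).\tag{A.7}
$$

This converges to the corresponding integral against $\nu$, because the boundary of the square is $\nu$-null.

The term $h=0$ contributes $1/r\to0$. For the remaining terms outside $\mathcal B_H$, we use Lemma A.1(ii) together with the following consequence of Lemma A.2(i):

$$
\frac1rE\sum_{h\notin\mathcal B_H,\,h\ne0}e^{-c|h|/\ell-z_h^2/4}\le e^{-\min(cH/2,\,H^2/8)}\,\frac Cr\sum_{h\ne0}\frac{s\,e^{-c|h|/(2\ell)}}{\sqrt{|h|}}\le C'e^{-\min(cH/2,\,H^2/8)}.\tag{A.8}
$$

Letting $H\to\infty$ and using (A.3) gives $\mathrm{EM}(T_e)\Rightarrow V$.

*The lengths.* Both sets have the form $\{T_e+h:2\hat\Lambda(h)\ge b_T\}$. For $\mathcal C_{LR}$, $b_T=\mathrm{LR}(T_e)-\chi^2_{\kappa,1-\delta}$. For $\mathcal C_{EM}$, $b_T=2\log(\mathrm{EM}(T_e)/q)$.

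In each case $b_T$ converges to a finite random variable $b_\infty$. By Lemma A.1(ii), the set lies in $T_e+\mathcal B_H$ w.h.p. The curve $N^2v-z^2+\zeta^2=b_\infty$ is $\nu$-null, so Lemmas A.1(i) and A.2(ii) give

$$
\frac{|\mathcal C|}r\Rightarrow\nu\{N^2v-z^2+\zeta^2\ge b_\infty\}=\frac2{|N|}\int(u+\zeta^2-b_\infty)_+^{1/2}L(du).\tag{A.9}
$$

For $\mathcal C_{LR}$ this is the stated limit. It is finite because $L$ vanishes beyond $\gamma$, and positive because $\gamma$ lies in the support of $L$. ∎

**Proof of Theorem 2.** By Lemma A.1(ii), the set $\{h:2\hat\Lambda(h)\ge-\chi^2_{2,1-\delta}\}$ lies in $\mathcal B_H$ w.h.p., and it contains zero. By Lemma A.2(i), the expected number of nonzero elements of $\mathcal B_H$ is at most $CHs\sqrt{H\ell}=CH^{3/2}r\to0$. So this set equals $\{0\}$ with probability tending to one, which gives both claims. ∎

**Proof of Theorem 3.** The preceding results hold along every sequence with $T_e/T\to\lambda_e$, with the same limits. They therefore hold uniformly over $\mathcal T$ and under $\bar P$.

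Let $p_k$ be the density of the data when $T_e=k$, and let $S(k)=\sum_{j\in\mathcal T}p_j/p_k$. By (3),

$$S(T_e)=\sum_{h:\,T_e+h\in\mathcal T}e^{\Lambda(h)}.$$

Since $w_T/\ell\to\infty$, we have $\bar P(T_e+\mathcal B_H\subset\mathcal T)\to1$. Thus (A.7) and (A.8) give, under $\bar P$,

$$S(T_e)/r\Rightarrow V,\qquad S(T_e)/r-\mathrm{EM}(T_e)\to_p0.\tag{A.10}$$

For any set $\mathcal C$, Pratt's identity takes the form

$$
\bar E|\mathcal C\cap\mathcal T|=\frac1{|\mathcal T|}\sum_{j,k\in\mathcal T}\int\mathbf 1\{k\in\mathcal C\}\,p_j=\bar E\big[S(T_e)\mathbf 1\{T_e\in\mathcal C\}\big].\tag{A.11}
$$

(i) Apply (A.11) to the set that equals $\mathcal C$ when $|\mathcal C|\le Mr$ and is empty otherwise. Since $M\ge q$,

$$
\begin{aligned}
\bar E\min(|\mathcal C|/r,M)&\ge\bar E\Big[\frac{S(T_e)}r\mathbf 1\{T_e\in\mathcal C,\ |\mathcal C|\le Mr\}\Big]+q\bar P(|\mathcal C|>Mr)\\
&\ge\bar E\big[\min(S(T_e)/r,q)\mathbf 1\{T_e\in\mathcal C\}\big]\\
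&\ge\bar E\min(S(T_e)/r,q)-q\bar P(T_e\notin\mathcal C).
\end{aligned}
$$

The limit inferior is at least $E\min(V,q)-q\delta=K(\delta)$.

(ii) The limit law in (A.9) depends neither on the shock distribution nor on the sequence $T_e$. The truncated mean therefore converges to a constant, which we may compute under $\bar P$ with normal shocks. By (i) and Theorem 1, this constant is at least $K(\delta)$.

For $q'>q$, let $\mathcal C'=\{k\in\mathcal T:S(k)\le q'r\}$. Note that

$$\mathrm{EM}(T_e+h)=\mathrm{EM}(T_e)e^{-\hat\Lambda(h)},\qquad S(T_e+h)=S(T_e)e^{-\Lambda(h)}.$$

By (A.10) and Lemma A.1(i), $r\,\mathrm{EM}(k)/S(k)\to_p1$ uniformly on $T_e+\mathcal B_H$. Since $\mathcal C_{EM}\subset T_e+\mathcal B_H$ w.h.p., it follows that $\bar P(\mathcal C_{EM}\subset\mathcal C')\to1$.

By (A.10) and (A.11), $\bar E|\mathcal C'|/r\to E[V\mathbf 1\{V\le q'\}]$. Letting $q'\downarrow q$ completes the proof. ∎

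**Proof of Theorem 4.** For $c,d>0$, apply (A.11) to the set that equals $\mathcal C$ when $|\mathcal C|\le cd$ and is empty otherwise. Markov's inequality gives

$$
\bar P(T_e\in\mathcal C,\ |\mathcal C|\le cd)\le\bar P\big(S(T_e)<\sqrt c\,d\big)+\sqrt c.\tag{A.12}
$$

(i) The same inequality holds for the densities of $(y_1,\dots,y_{T_c})$, with $S(T_e)$ replaced by $\sum_{h:\,T_e+h\in\mathcal T}e^{D(h)}$. With probability tending to one, this sum is at least $\ell\exp(-\max_{|h|\le\ell}|D(h)|)$. Take $d=\ell$, use Lemma A.1(i), and let $c$ be small.

(ii) By (A.10) and (A.12), $|\mathcal C|\gtrsim r$. It remains to prove $|\mathcal C|\gtrsim\ell/m$ along those $T$ for which $\ell/m\ge r$. For these $T$, $m^2/\ell\le m/r\to0$.

Partition the integers into blocks of length $n=\lceil c\ell/m^2\rceil$. If $|\mathcal C|\le c\ell/m$, then $\mathcal C$ meets at most $|\mathcal C|/n+2m\le3m$ blocks.

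Call the conditional $\bar P$-probability that a block contains $T_e$, given the data, its *weight*. The weight of the block that actually contains $T_e$ is at most $\sum_{|h|\le n}e^{\Lambda(h)}/S(T_e)$. Lemma A.2(i) gives

$$\bar E\sum_{|h|\le n}e^{-z_h^2/4}\le1+Cs\sqrt n.$$

By Lemma A.1(ii), Markov's inequality and (A.10), that weight is at most

$$\pi_T=C_\epsilon\big(1/r+\sqrt{n/\ell}\big)$$

with probability at least $1-\epsilon$ for large $T$. Here $C_\epsilon$ does not depend on $n$.

Given the data, any $3m$ blocks of weight at most $\pi_T$ contain $T_e$ with probability at most $3m\pi_T$. Hence

$$
\limsup\bar P\big(T_e\in\mathcal C,\ |\mathcal C|\le c\ell/m\big)\le\epsilon+\limsup3m\pi_T=\epsilon+3C_\epsilon\sqrt c .
$$

Choosing $c$ small proves (ii).

(iii) W.h.p., $\mathcal C_{LR}\subset T_e+\mathcal B_H$ and $\rho|y_t|\le C/\sqrt\ell$ for $|t-T_e|\le H\ell$. Let $n\ge s^2$ be an integer. Cover the integers by the central block $[-n,n]$ and the outer blocks $\pm\{in+1,\dots,(i+1)n\}$, $i\ge1$.

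Consider the $i$th positive block, with $in\le H\ell$. Let $\omega_i$ be the largest absolute partial sum of its shocks, using only indices $h\le H\ell$. Then $\omega_i$ is independent of $z_{in}$, and $E\omega_i\le2\sqrt n$.

On the event above, the drift accumulated over these indices is at most $C\min(n,H\ell)/\sqrt\ell\le C\sqrt{Hn}$. So the block can meet $\mathcal B_H$ only if

$$|sz_{in}|\le Hs+\omega_i+C\sqrt{Hn}.$$

By Lemma A.2(i), this inequality has probability at most $C'/\sqrt i$. Negative blocks are treated in the same way and have no drift. Summing over $i\le H\ell/n$ and applying Markov's inequality, w.h.p. at most $C_0\sqrt{\ell/n}$ outer blocks meet $\mathcal B_H$, where $C_0$ does not depend on $n$.

Take $n=\lceil\max(4C_0^2\ell/m^2,s^2)\rceil$. This maximum diverges because $(\ell/m^2)s^2=r^2/m^2\to\infty$, so the rounding is negligible. Also $n=O(\ell)$.

W.h.p., fewer than $m$ outer blocks are met. Then $\mathcal C_{LR}$ is covered by at most $m$ intervals, of total length at most

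$$2n+1+C_0\sqrt{\ell n}=O(\sqrt{\ell n})=O(\ell/m+r).\qquad∎$$

**Proof of Theorem 5.** Work under $\bar P_s$ and put $\theta=s/s'$. The ratio of the density of the data under $\bar P_{s'}$ to that under $\bar P_s$ is

$$
\Gamma_T=\frac{r^{-1}\sum_he^{D(h)}\,\theta e^{-\theta^2z_h^2/2}}{r^{-1}\sum_he^{D(h)}\,e^{-z_h^2/2}},
$$

where the sums run over $T_e+h\in\mathcal T$.

Apply the argument of (A.7) and (A.8), using the statements about $D$ in Lemma A.1. Only the constant multiplying $z_h^2$ changes. The numerator and denominator converge jointly to the same positive variable $\sqrt{2\pi}\,I/|N|$. Hence $\Gamma_T\to_p1$, and the total variation distance $\bar E_s(1-\Gamma_T)_+$ tends to zero.

Now apply (A.12) under $\bar P_{s'}$ with $d=s'\sqrt\ell$ and $c=Ma\sqrt{\lambda_e}/s'$, so that $cd=MT^{\alpha-1/2}$. Validity at $s'$ and (A.10) give

$$\limsup\bar P_{s'}\big(|\mathcal C|\le MT^{\alpha-1/2}\big)\le\delta+P(V\le\sqrt c)+\sqrt c .$$

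The event on the left depends only on the data, so the same bound holds under $\bar P_s$. Letting $s'\to\infty$ sends $c$ to zero and completes the proof. ∎
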